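# Convex rational underestimators of polynomials

Claude

*Autonomous unpublished manuscript*

***Abstract*— Let $f$ be a polynomial of degree $m\ge2$ with $|f|\le1$ on the box $\mathbf B=[0,1]^n$. We construct a rational function that is convex on $\mathbb R^n$, lies below $f$ on $\mathbf B$, and is uniformly within $\varepsilon$ of the convex envelope of $f$ there. Its degree is at most $m^{c}\log^2(1/\varepsilon)$, where $c$ depends only on $n$. For fixed $n$ and rational data it can be computed in polynomial time. Degree of order $m\log^2(1/\varepsilon)$ is necessary in the worst case when $m\ge4$ and $\varepsilon$ is small, whereas convex polynomial underestimators need degree of order $1/\varepsilon$ already for $x_1x_2$. As a consequence, the convex envelope of every $C^\infty$ function on $\mathbf B$ is approached by convex rational underestimators faster than any power of the degree.**

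## I. Introduction

Consider the problem
$$f^*=\min\{f(x):x\in\mathbf B\},\qquad \mathbf B=[0,1]^n,$$
where $f$ is a nonconvex polynomial. Branch and bound methods obtain lower bounds on $f^*$ by minimizing a *convex underestimator*, that is, a convex function $h\le f$ on $\mathbf B$. The largest one is the convex envelope $\hat f$, whose minimum is $f^*$. But $\hat f$ is in general nonsmooth, and usable formulas exist only for special terms such as $x_1x_2$ [1]. One would therefore like to know how simple a smooth convex underestimator can be if it has to stay within $\varepsilon$ of $\hat f$.

The $\alpha$BB method [2] adds a separable quadratic to $f$, which in general leaves a fixed gap on a given box. Laraki and Lasserre [3] approximate $\hat f$ uniformly by convex functions, each value of which requires solving a semidefinite program. Lasserre and Thanh [4] return a single formula: they approach, by semidefinite programming, the convex polynomial underestimator of degree $d$ that minimizes $\|f-h\|_1$. By a theorem of Shvedov [5], convex polynomials of degree $d$ come within $O(1/d)$ of $\hat f$; see [6] for recent work on convex polynomial approximation. This rate cannot be improved in general (Section IV-A), so the degree is exponential in the number of correct digits.

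Rational functions cope much better with singularities. Newman [7] approximated $|x|$ within $\varepsilon$ in degree $O(\log^2(1/\varepsilon))$. His theorem has extensions to other univariate singularities [8], to ReLU networks [9], and to bivariate functions that are singular along an edge [10]. Convex rational approximation in one variable was studied by Gao, Newman and Popov [11]. These results do not provide convex underestimators in several variables. The pieces of $\hat f$ are algebraic functions that meet along singular hypersurfaces, and patching approximations of the pieces destroys convexity.

**Contribution.** We show that allowing a denominator reduces the degree exponentially. Below, $c$ depends only on $n$.

- Every polynomial $f$ of degree at most $m$ with $|f|\le1$ on $\mathbf B$ has a convex rational underestimator of degree at most $m^c\log^2(1/\varepsilon)$ within $\varepsilon$ of $\hat f$. For fixed $n$ and rational data it is computable in polynomial time (Theorem 3).
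- This bound is optimal up to the value of $c$. For $m\ge4$ and $\varepsilon$ small in terms of $m$, degree of order $m\log^2(1/\varepsilon)$ can be necessary (Theorem 5).
- Any rational approximation of a Lipschitz function $f$, of degree $m$ and error $\eta$, leads to a convex rational underestimator within $2\eta+\varepsilon$ of $\hat f$, with a similar degree bound (Theorem 2). The gap to $\hat f$ therefore decays faster than any power of the degree $d$ for smooth $f$, and is $O(\exp(-d^{\gamma}))$ with $\gamma>0$ for analytic $f$ (Corollary 1).
- For fixed $n$ and $m$, one rational function of $x$ and of the coefficients of $f$, of degree $O(\log^2(1/\varepsilon))$, serves all $f$ with coefficients in $[-1,1]$ (Theorem 4).

The proof first smooths a convex semialgebraic function, keeping it convex and keeping its algebraic degree independent of the accuracy. It then approximates the result by a rational function in the $C^2$ norm. Three devices are borrowed: gluing by a regularized maximum, which goes back to Richberg [12] and is used for convex functions by Azagra [13]; Newman's polynomials with geometrically spaced zeros [7]; and a radial correction that makes convexity global [5], [6].

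## II. Notation and definitions

Let $\mathcal R_d$ be the set of quotients $p/q$ of real polynomials of degree at most $d$ with $q>0$ on $\mathbb R^n$. For continuous $f$, the envelope $\hat f$ is the supremum of the affine functions that lie below $f$ on $\mathbf B$. We write $\log$ for $\log_2$, $\|\cdot\|$ for the Euclidean norm, $y'x$ for the scalar product, and $s_+=\max(s,0)$. The norm $\|\varphi\|_{C^k(\mathbf Q)}$ is the largest value on $\mathbf Q$ of $|\partial^\alpha\varphi|$, $|\alpha|\le k$. We use two auxiliary boxes,
$$\mathbf Q=[-4n,4n]^n,\qquad \mathbf Q'=[-5n,5n]^n.$$

Let $m\ge2$ and $L\ge1$ be integers. A set has *format* $(m,L)$ if it is a Boolean combination of sign conditions on at most $m$ polynomials, of degree at most $m$, with integer coefficients of modulus at most $2^L$. A function has the format of its graph.

*Proposition 1 ([14, Chapters 14 and 16]):* For every $N$ there is a constant $c$ with the following properties.

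(a) Let a set be defined by a prenex first-order formula in at most $N$ variables, free or bound, whose polynomials obey the bounds of format $(m,L)$. Then it has format $(m^c,m^cL)$.

(b) A subset of $\mathbb R^N$ of format $(m,L)$ has at most $m^c$ connected components, each of format $(m^c,m^cL)$.

For fixed $N$, these descriptions are computable in time polynomial in $m$, $L$ and the length of the input formula.

From now on, $c$ denotes a positive integer that depends only on $n$ and may increase from one occurrence to the next. A set or function is *controlled* if it has format $(m^c,m^cL)$. An integer polynomial is controlled if its degree and coefficients obey the same bounds. We apply Proposition 1 in a number of rounds, and with a number of variables, bounded in terms of $n$. Hence objects defined by first-order formulas from controlled objects are controlled. This covers derivatives, maxima, and loci of $C^3$ or $C^4$ smoothness.

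A nonzero number defined in this way is a root of a nonzero controlled polynomial, so
$$\text{its modulus lies between }2^{-m^cL}\text{ and }2^{m^cL}.\tag{1}$$
Results proved for format $(m,L)$ apply to controlled objects on replacing $(m,L)$ with $(m^c,m^cL)$.

We also need three classical inequalities. The *height* of a polynomial is the largest modulus of its coefficients.

*Proposition 2:*

(a) (Gelfond [15, Lemma 1.6.11]) If $p=p_1\cdots p_r$ and $e$ is the sum of the partial degrees of $p$, then the product of the heights of the $p_i$ is at most $2^e$ times the height of $p$.

(b) (Ostrowski [16, Appendix A]) If two monic univariate polynomials of degree $M$ have height at most $\rho$ and their difference has height at most $\eta$, then their complex roots can be matched within distance $8M\rho\,\eta^{1/M}$.

(c) (Landau–Kolmogorov) For $\varphi\in C^3(\mathbf Q)$,
$$\|\varphi\|_{C^2(\mathbf Q)}\le c\,\|\varphi\|_{C^0(\mathbf Q)}^{1/3}\|\varphi\|_{C^3(\mathbf Q)}^{2/3}.$$

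## III. Main result

### A. Convex smoothing with controlled format

Convolution preserves convexity but in general leaves the semialgebraic class. Instead we take envelopes of tangent planes along each stratum of the function and glue them together.

*Lemma 1:* Let $H:\mathbb R^n\to\mathbb R$ be convex of format $(m,L)$. There is a controlled convex function $G:\mathbb R^n\to\mathbb R$, of class $C^3$ near $\mathbf Q'$, with $|G-H|\le2^{-L}$ on $[-1,1]^n$.

*Proof:* Let $K$ be the largest norm of a subgradient of $H$ on $[-1,1]^n$. By (1) we can choose $t=2^{-m^cL}$ with $t(K^2/2+n+1)\le2^{-L}$. Put
$$u(x)=\min_z\Big\{H(z)+\frac{\|x-z\|^2}{2t}\Big\}+t\|x\|^2 .$$
The first term is the Moreau envelope. It is convex and $C^1$, and lies between $H-tK^2/2$ and $H$ on $[-1,1]^n$. Hence it suffices to find $G$ with $u\le G\le u+t$. Note that
$$D(x,y):=u(x)-u(y)-\nabla u(y)'(x-y)\ge t\|x-y\|^2.\tag{2}$$

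*Step 1: strata.* We define closed controlled sets $X_n\supset\dots\supset X_0$ with $\dim X_j\le j$, starting from $X_n=\mathbb R^n$. Call $y\in X_j$ regular if, near $y$, the set $X_j$ is a $C^4$ manifold of dimension $j$ on which $u$ and $\nabla u$ restrict to $C^4$ maps. For $j\ge1$, let $X_{j-1}$ consist of the nonregular points of $X_j$ and the origin. It is closed, and it has dimension less than $j$ by smooth cell decomposition [17, Chapter 7]. The set $X_0$ is finite. Put $X_{-1}=\emptyset$ and, for $0\le j\le n$,
$$D_j(x)=\min_{y\in X_j}D(x,y),\qquad u_j=u-D_j.$$
The minimum is attained by (2). Each $u_j$ is finite-valued and is a maximum of affine functions, so it is convex and continuous. The function $D_j\ge0$ vanishes exactly on $X_j$, and $u_n=u$.

*Step 2: $u_j$ is $C^3$ near every $y_0\in X_j\setminus X_{j-1}$.* Let $\psi$ be a $C^4$ parametrization of $X_j$ with $\psi(0)=y_0$. The function
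$$F(x,w)=u(\psi(w))+\nabla u(\psi(w))'(x-\psi(w))$$
is $C^4$. By (2), $w=0$ is a nondegenerate maximum of $F(y_0,\cdot)$. If $y$ attains $D_j(x)$, then $t\|x-y\|^2\le D(x,y_0)$, which tends to $0$ as $x\to y_0$. So for $x$ near $y_0$ we have $y=\psi(w)$, where $w$ is a critical point of $F(x,\cdot)$ close to $0$. By the implicit function theorem this point $w(x)$ is unique and of class $C^3$. Thus $u_j(x)=F(x,w(x))$ is $C^3$. For $j=0$ the argument shows that $u_0$ is affine near $y_0$.

*Step 3: gluing.* Let $\Sigma_j$ be the closed set of points that have no neighborhood on which $u_j$ is $C^3$. Set $\tau_{-1}=t$ and define, successively for $j=0,\dots,n$,
$$K_j=\{x\in\mathbf Q'\cap\Sigma_j:\ D_{j-1}(x)\ge\tau_{j-1}/2\},$$
omitting the inequality when $j=0$. This set is compact and controlled, and it misses $X_j$ by Step 2. By (1) we can choose $\tau_j=2^{-m^cL}$ such that
$$\tau_j\le\tau_{j-1}/4,\qquad \tau_j<D_j\ \text{ on }K_j.\tag{3}$$
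Let $G(x)$ be the unique solution $s$ of
$$\sum_{j=0}^n\big(u_j(x)+\tau_j-s\big)_+^4=\tau_n^4.\tag{4}$$
Then $G$ is controlled. It is convex, because its epigraph is the set where the left side of (4), a convex function of $(x,s)$, is at most $\tau_n^4$. Some term of (4) is positive, so $G\le u+t$. Every term is at most $\tau_n^4$, so
$$G\ge u_i+\tau_i-\tau_n\quad\text{for all }i.\tag{5}$$
In particular $G\ge u$.

Fix $x\in\mathbf Q'$. If $u_j(x)+\tau_j<G(x)$, the $j$th term of (4) vanishes near $(x,G(x))$. Otherwise, (5) with $i=n$ gives $D_j(x)\le\tau_j$. When $j\ge1$, (5) with $i=j-1$ also gives
$$D_{j-1}(x)\ge\tau_{j-1}-\tau_j-\tau_n\ge\tau_{j-1}/2.$$
By (3), this forces $x\notin\Sigma_j$. So every term of (4) is $C^3$ near $(x,G(x))$. The derivative of the sum in $s$ is nonzero, and hence $G$ is $C^3$ near $x$. ∎

### B. Rational approximation away from a hypersurface

In the next lemma the error decreases exponentially in $k$, while the derivatives grow only polynomially in $k$, even where the approximation is poor.

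*Lemma 2:* Let $G:\mathbb R^n\to\mathbb R$ have format $(m,L)$ and be continuous on $\mathbf Q'$. There is a nonzero controlled polynomial $\Delta$ with the following property. For integers $\ell\ge L$ and $k\ge1$, put
$$E(x)=\big(2^\ell k(1+\|x\|)\big)^{m^c}.$$
Then there is $R\in\mathcal R_d$, with $d\le m^ck\ell$, such that
$$|\partial^\alpha R(x)|\le E(x)\quad\text{for }x\in\mathbb R^n,\ |\alpha|\le3,\tag{6}$$
$$|R(x)-G(x)|\le2^{-k}E(x)\quad\text{for }x\in\mathbf Q',\ |\Delta(x)|\ge2^{-\ell}.\tag{7}$$

*Proof:* As usual, the constant in $E$ may increase along the proof.

*Step 1: $G$ as a root of known rank.* The graph of $G$ has empty interior, so the product of the nonzero polynomials that describe it vanishes on it. The squarefree part of this product is controlled, by Proposition 2(a). Let $M\ge1$ be its degree in the last variable and $a(x)$ its leading coefficient. After the usual rescaling, $a(x)G(x)$ is a root of a controlled polynomial $P(x,\lambda)$ that is monic of degree $M$ in $\lambda$ and has nonzero discriminant. Let $\lambda_1,\dots,\lambda_M$ be the complex roots of $P(x,\cdot)$.

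Consider the numbers $\omega=1+\nu\sqrt{-1}$ for $\nu=0,\dots,M^2$. Call $\omega$ *good for $x$* if
$$|\mathrm{Re}\,\omega\zeta|\ge\kappa|\zeta|,\qquad\kappa=1/(5M^2),$$
for all differences $\zeta=\lambda_i-\lambda_l$. A given $\zeta\ne0$ violates this for at most one $\nu$. Indeed, two violations would give $|\mathrm{Im}\,\zeta|<2\kappa|\zeta|$ and $|\mathrm{Re}\,\zeta|<(1+2M^2)\kappa|\zeta|$, hence $|\zeta|<|\zeta|$. So every $x$ has a good $\omega$. For that $\omega$, the numbers $z_{il}=\omega(\lambda_i-\lambda_l)$ satisfy
$$|\mathrm{Re}\,z_{il}|\ge\gamma|z_{il}|,\qquad\gamma=1/(10M^4).\tag{8}$$

For each $\omega$, the set of $x\in\mathbf Q'$ where the discriminant is nonzero and $\omega$ is good is controlled. On a connected component $\Omega$ of this set, the numbers $\mathrm{Re}\,\omega\lambda_i$ are distinct. By continuity, the *rank*
$$j=\#\{l:\mathrm{Re}\,\omega\lambda_l>\mathrm{Re}\,\omega\, a(x)G(x)\}$$
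is constant on $\Omega$.

Let $q_1,\dots,q_r$ list $a$, the discriminant, and the nonzero polynomials that describe all these components. Put $\Delta=q_1\cdots q_r$. By Proposition 1(b), $\Delta$ is controlled, and the $q_i$ take at most $m^c$ sign vectors $\sigma$ on $\mathbf Q'\cap\{\Delta\ne0\}$. All points with sign vector $\sigma$ lie in a common component $\Omega$. We attach its pair $(\omega,j)$ to $\sigma$.

*Step 2: Newman's polynomial.* On $\mathbf Q'$, all $|q_i|$ and $|\lambda_i|$ are at most $2^{m^cL}$. Hence there is a positive integer $J\le m^c\ell$ such that, at the points in (7), all $|q_i(x)|$ and all $|z_{il}|$ with $i\ne l$ lie in $[2^{-J},2^J]$. Put
$$A(z)=\prod_{i=-J}^{J}(z+2^i)^{2k/\gamma},\qquad \deg A\le m^ck\ell.$$
Suppose that $\mathrm{Re}\,z\ge\gamma|z|$ and $2^{-J}\le|z|\le2^J$. Then $|s-z|\le|s+z|$ for every $s>0$. For a number $s=2^i\in[|z|,2|z|]$ we have $|s-z|^2/|s+z|^2\le1-8\gamma/9$. Therefore
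$$|A(-z)|\le e^{-8k/9}|A(z)|\le2^{-k}|A(z)|.\tag{9}$$

For any complex $z$, let $A^*(z)=\max(|A(z)|,|A(-z)|)$. It equals $|A(\tilde z)|>0$, where $\tilde z=|\mathrm{Re}\,z|+\sqrt{-1}\,\mathrm{Im}\,z$. The map $z\mapsto\tilde z$ is 1-Lipschitz and $|\tilde z+2^i|\ge2^{-J}$. Hence
$$A^*(z_1)\le3A^*(z)\quad\text{if }|z_1-z|\le2^{-J}/\deg A.\tag{10}$$

*Step 3: extracting the root of rank $j$.* Fix $\sigma$ and its pair $(\omega,j)$. With a new variable $Y$, let
$$\Pi_i=\prod_{l\ne i}\big(A(z_{il})+YA(-z_{il})\big),$$
and let $\Pi_i^{[j]}$ be its term of degree $j$ in $Y$. Define
$$\Phi=\prod_i\Pi_i,\qquad\Psi=\sum_i\lambda_i\,\Pi_i^{[j]}\prod_{l\ne i}\Pi_l .$$
Both are symmetric polynomials in the roots. They are therefore polynomials in $(x,Y)$, of degree at most $m^ck\ell$ in $x$. Let $\langle\cdot,\cdot\rangle$ be the Hermitian product of $L_2$ for the uniform probability measure on $|Y|=1$. For real $x$, put
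$$R_\sigma(x)=\frac{\mathrm{Re}\langle\Psi,\Phi\rangle}{\langle\Phi,\Phi\rangle}.$$
Let $W_i=\prod_{l\ne i}A^*(z_{il})$ and $W=\prod_iW_i$. By Jensen's formula, $W$ is the geometric mean of $|\Phi|$ on the circle. Thus
$$\langle\Phi,\Phi\rangle\ge W^2>0,\tag{11}$$
and $R_\sigma$ has no real pole.

Fix $x\in\mathbb R^n$. By Proposition 2(b), on a complex polydisc of radius $1/E(x)$ about $x$, the roots can be matched with those at $x$ so that each $z_{il}$ moves by at most $2^{-J}/\deg A$. By (10), $|\Phi|$ and $|\Psi|$ are at most $E(x)W(x)$ on this polydisc when $|Y|=1$. Cauchy's estimates give a bound of the same form for their derivatives of order at most 3 at $x$. The quotient rule and (11) now show that $R_\sigma$ satisfies (6).

Next let $x$ be as in (7), with sign vector $\sigma$. Expand $\Pi_i$ into $2^{M-1}$ products. By (8) and (9), one product has modulus $W_i$ on the circle, and its degree in $Y$ is the rank of $\lambda_i$. Every other product has modulus at most $2^{-k}W_i$. Let $\delta_i=1$ for the root $\lambda_i=aG$, which is the only root of rank $j$, and $\delta_i=0$ otherwise. Then
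$$\Psi-aG\,\Phi=\sum_i\lambda_i\big(\Pi_i^{[j]}-\delta_i\Pi_i\big)\prod_{l\ne i}\Pi_l,$$
and each bracket contains only the small products. So $|\Psi-aG\Phi|\le2^{-k}EW$ on the circle. By (11) and the Cauchy–Schwarz inequality,
$$|R_\sigma(x)-a(x)G(x)|\le2^{-k}E(x).\tag{12}$$

*Step 4: assembling.* For real $s$, put
$$\theta(s)=\frac{A(s)^2}{A(s)^2+A(-s)^2},\qquad\iota(s)=\frac{1-(1+4^Js^2)^{-k}}{s}.$$
For $2^{-J}\le|s|\le2^J$, the value $\theta(s)\in[0,1]$ is within $2^{-k}$ of the indicator of $s>0$, and $|s\,\iota(s)-1|\le2^{-k}$.

The derivatives of order at most 3 of both functions are bounded on $\mathbb R$ by $(2^\ell k)^{m^c}$. For $\iota$, use $\iota(s)=4^Js\sum_{i=1}^k(1+4^Js^2)^{-i}$. For $\theta$ and $s\ge0$, write $\theta=1/(1+\beta^2)$, where $\beta$ is a product of $\deg A$ factors $(2^i-s)/(2^i+s)$ of modulus at most 1. For $s\le0$, use $\theta(s)=1-\theta(-s)$.

Finally, set
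$$R=\iota(a)\sum_\sigma R_\sigma\prod_{i=1}^r\theta(\sigma_iq_i).$$
This function has the required degree and satisfies (6). At a point as in (7), the product belonging to its own sign vector is within $r2^{-k}$ of 1, and the other products are at most $2^{-k}$. So (7) follows from (12). ∎

### C. Crossing the hypersurface

Convexity must hold at every point, including those where $\Delta$ is small. We recover $G$ there by extrapolation from nearby points where $\Delta$ is not small.

*Lemma 3:* Let $G:\mathbb R^n\to\mathbb R$ have format $(m,L)$ and be $C^3$ near $\mathbf Q'$. There is $\tilde R\in\mathcal R_d$, with $d\le m^cL^2$, such that $\|\tilde R-G\|_{C^2(\mathbf Q)}\le2^{-L}$ and
$$\|\nabla^2\tilde R(x)\|\le\big(2^L(1+\|x\|)\big)^{m^c}\quad\text{on }\mathbb R^n.\tag{13}$$

*Proof:* Take $\Delta$ from Lemma 2 and let $e=\max(1,\deg\Delta)$. Let $k\ge1$ and $T\ge L$ be integers, to be chosen later, with $\tau:=2^{-T}\le1/(9e)$. For $v$ in the grid $V=\{0,\dots,3e\}^n$, define
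$$S_v\varphi(x)=3\varphi(x+\tau v)-3\varphi(x+2\tau v)+\varphi(x+3\tau v),$$
$$\Delta_v(x)=\prod_{i=1}^3\Delta(x+i\tau v),\qquad w_v=\frac{\Delta_v^{2k}}{\sum_{v_1\in V}\Delta_{v_1}^{2k}},\qquad S\varphi=\sum_{v\in V}w_v\,S_v\varphi.$$
If $x\in\mathbf Q$, all the shifted points lie in $\mathbf Q'$.

*Step 1: the weights.* For $x\in\mathbb R^n$, let $\mu(x)$ be the height of the polynomial $p(v)=\Delta(x+\tau v)$. Since $\Delta$ has integer coefficients, the terms of top degree give $\mu(x)\ge\tau^e$. Apply Proposition 2(a) to $p(v)p(2v)p(3v)$, and then Lagrange interpolation on $V$. This yields
$$\Delta_*(x):=\max_{v\in V}|\Delta_v(x)|\ge2^{-m^c}\mu(x)^3\ge2^{-m^c}\tau^{3e}.\tag{14}$$
In particular, the weights have no real pole.

The derivative $\partial^\alpha\Delta(x+i\tau v)$ equals $\tau^{-|\alpha|}(\partial^\alpha p)(iv)$. Hence $|\partial^\alpha\Delta_v|\le2^{m^c}\tau^{-|\alpha|}\mu^3$ for $|\alpha|\le3$, and by (14),
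$$|\partial^\alpha\Delta_v|\le(2^{m^c}/\tau)^{|\alpha|}\Delta_*.$$
The denominator of $w_v$ is at least $\Delta_*^{2k}$. The product and quotient rules therefore give
$$|\partial^\alpha w_v|\le(2^{m^c}k/\tau)^{|\alpha|}\quad\text{on }\mathbb R^n,\ |\alpha|\le3.\tag{15}$$

*Step 2: $SG$ is close to $G$.* By (1), $\|G\|_{C^3(\mathbf Q')}\le2^{m^cL}$. Since $S_vG-G$ is a third difference,
$$|\partial^\alpha(S_vG-G)|\le2^{m^cL}\tau^{3-|\alpha|}\quad\text{on }\mathbf Q,\ |\alpha|\le2.$$
The weights sum to 1, so (15) gives
$$\|SG-G\|_{C^2(\mathbf Q)}\le2^{m^cL}k^2\tau.\tag{16}$$

*Step 3: $SR$ is close to $SG$.* Let $x\in\mathbf Q$ and $v\in V$. If $|\Delta_v(x)|\le\Delta_*(x)/2$, then $w_v(x)\le4^{-k}$. Otherwise, (14) and the bound $|\Delta|\le2^{m^cL}$ on $\mathbf Q'$ show that all three factors of $\Delta_v(x)$ have modulus at least $2^{-\ell}$, where $\ell=m^cT$.

Take $R$ from Lemma 2 with these $k$ and $\ell$, and put $\tilde R=SR$. Using (6) in the first case and (7) in the second, we get
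$$\|\tilde R-SG\|_{C^0(\mathbf Q)}\le(2^Tk)^{m^c}2^{-k}.$$
By (6) and (15), the $C^3$ norm of the same difference is at most $(2^Tk)^{m^c}$. Proposition 2(c) and (16) now give
$$\|\tilde R-G\|_{C^2(\mathbf Q)}\le2^{bL}k^22^{-T}+(2^Tk)^b2^{-k/3},$$
where $b=m^c\ge\max(100,9e)$ does not depend on $k$ or $T$.

Choose $T=4bL$ and $k=b^2T$. Then $k^2\le T^6\le2^{T/2}$, so the right side is at most $2^{-bL}+2^{-T}\le2^{-L}$. The degree of $\tilde R$ is at most $3|V|\,m^ck\ell+6ek\le m^cL^2$. Finally, (13) follows from (6) and (15). ∎

### D. Convex rational underestimators

*Theorem 1:* Let $H:\mathbb R^n\to\mathbb R$ be convex of format $(m,L)$. There is $h\in\mathcal R_d$, with $d\le m^cL^2$, that is convex on $\mathbb R^n$ and satisfies $|h-H|\le2^{-L}$ on $[-1,1]^n$.

*Proof:* Take $G$ from Lemma 1 and $\tilde R$ from Lemma 3, and set
$$h(x)=\tilde R(x)+n2^{-L}\|x\|^2+\big(\|x\|/(2n)\big)^{2p}.$$
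On $\mathbf Q$ we have $\nabla^2\tilde R\succeq\nabla^2G-n2^{-L}I$, so $\nabla^2h\succ0$ there. Outside $\mathbf Q$, the number $s=\|x\|/(2n)$ is at least 2, and the Hessian of the last term is at least $2p\,s^{2p-2}(2n)^{-2}I$. The bound in (13) is at most $s^{m^cL}$ there. So a suitable $p=m^cL$ makes $h$ convex everywhere.

On $[-1,1]^n$ the last term is at most $4^{-p}$, and hence $|h-H|\le(n^2+3)2^{-L}$. Increasing $L$ by a constant at the outset removes the factor $n^2+3$. ∎

To pass to envelopes we need a bound on their slopes.

*Lemma 4:* If $|f(x)-f(z)|\le K\sum_i|x_i-z_i|$ on $\mathbf B$, then
$$\hat f(x)=\max_{y\in[-K,K]^n}\ \min_{z\in\mathbf B}\ \{f(z)+y'(x-z)\},\qquad x\in\mathbf B.\tag{17}$$

*Proof:* The inner minimum is the largest affine minorant of $f$ with slope $y$. Suppose that an affine minorant $g$ has slope $y_1>K$. Then $g(1,x_2,\dots,x_n)-K(1-x_1)$ is again a minorant, and it is at least $g$ on $\mathbf B$. Slopes below $-K$ and the other coordinates are treated in the same way. ∎

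*Theorem 2:* Let $f$ be as in Lemma 4, with $K\ge1$ an integer and $|f|\le1$ on $\mathbf B$. Let $p,q$ be real polynomials of degree at most $m$, where $m\ge2$, such that $q\ne0$ and $|f-p/q|\le\eta$ throughout $\mathbf B$. For every $\varepsilon\in(0,1/2]$ there is $h\in\mathcal R_d$, convex on $\mathbb R^n$, with
$$d\le m^c\log^2(K/\varepsilon),\qquad\hat f-2\eta-\varepsilon\le h\le\hat f\ \text{ on }\mathbf B.$$

*Proof:* We may assume $\eta\le1$, since otherwise $h=-1$ works. Normalize so that $\max_{\mathbf B}|q|=|q(x^*)|=1$. Then $|p|\le2$ on $\mathbf B$, and by interpolation $p$ and $q$ have height at most $2^{m^c}$. Put $L=\lceil\log((2K+4)/\varepsilon)\rceil$ and $t=2^{-L}$. Let $\delta$ be the largest power of 2 not exceeding $(t/(4n))^m$.

For $x\in\mathbf B$, the polynomial $s\mapsto q(x+s(x^*-x))$ has modulus 1 at $s=1$. By the extremal growth property of Chebyshev polynomials, its modulus is at least $\delta$ somewhere on $[0,t/n]$. So every point of $\mathbf B$ is within $\ell_1$-distance $t$ of a point of $\mathbf B$ where $|q|\ge\delta$.

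Round the coefficients of $p$ and $q$ to dyadic numbers with $m^cL$ bits. This gives $p_1,q_1$ that differ from $p,q$ by at most $t\delta/8$ on $\mathbf B$. Let
$$Z=\{z\in\mathbf B:|q_1(z)|\ge\delta/2\}.$$
Every point of $\mathbf B$ is within $\ell_1$-distance $t$ of $Z$, and $|p_1/q_1-f|\le\eta+t$ on $Z$. The function
$$H(x)=\max_{y\in[-K,K]^n}\ \min_{z\in Z}\ \Big\{\frac{p_1(z)}{q_1(z)}+y'(x-z)\Big\}$$
is convex on $\mathbb R^n$ and controlled. By (17),
$$-\eta-t\le H-\hat f\le\eta+t+2Kt\quad\text{on }\mathbf B.$$
Theorem 1 gives a convex $h_0$ of degree at most $m^cL^2$ with $|h_0-H|\le t$ on $\mathbf B$. Take $h=h_0-\eta-(2K+2)t$. ∎

*Theorem 3:* Let $f$ be a polynomial of degree at most $m$, where $m\ge2$, with $|f|\le1$ on $\mathbf B$. For every $\varepsilon\in(0,1/2]$ there is $h\in\mathcal R_d$, convex on $\mathbb R^n$, with
$$d\le m^c\log^2(1/\varepsilon),\qquad\hat f-\varepsilon\le h\le\hat f\le f\ \text{ on }\mathbf B.$$
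If $n$ is fixed and $\varepsilon$ and the coefficients of $f$ are rational, then $h$ can be computed in time polynomial in $m$ and the bit length of the data.

*Proof:* By Markov's inequality, $|\partial_if|\le2m^2$ on $\mathbf B$. Apply Theorem 2 with $K=2m^2$, $p=f$, $q=1$ and $\eta=0$.

For the running time, note that all small parameters are powers of 2 that can be fixed in advance from $n$, $m$ and $L$. The construction consists of polynomially many uses of Proposition 1 on controlled data, one squarefree decomposition, and arithmetic on polynomials in a bounded number of variables. Their degrees and bit lengths are polynomially bounded.

It remains to compute $\Phi$ and $\Psi$ without the roots. Let $C$ be the companion matrix of $P(x,\cdot)$. Compute
$$\Theta(\lambda)=\prod_{l}\big(A(\omega(\lambda-\lambda_l))+YA(\omega(\lambda_l-\lambda))\big)$$
as a resultant. For generic $x$, the matrix $U=\Theta(C)/(A(0)(1+Y))$ is diagonal in an eigenbasis of $C$, with entries $\Pi_i$. So the division is exact, and
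$$\Phi=\det U,\qquad\Psi=\mathrm{tr}\big(C\,U^{[j]}\,\mathrm{adj}\,U\big).$$
Determinants of polynomial matrices in a bounded number of variables are computable in polynomial time. ∎

In particular, $f^*-\varepsilon\le\min_{\mathbf B}h\le f^*$. Also, $\|f-h\|_1$ is within $\varepsilon$ of its minimum over all convex underestimators.

Because the degree bound is polynomial in $m$, it reaches functions with no algebraic structure. Let $e_d(f)$ be the error of best uniform approximation of $f$ on $\mathbf B$ by rational functions of degree at most $d$ whose denominators do not vanish on $\mathbf B$. Let $\hat e_d(f)$ be the infimum of $\max_{\mathbf B}(\hat f-h)$ over the underestimators $h\in\mathcal R_d$ that are convex on $\mathbb R^n$.

*Corollary 1:* Let $f$ be Lipschitz on $\mathbf B$.

(a) If $e_d(f)=O(d^{-s})$ for every $s$, then the same holds for $\hat e_d(f)$. This is the case when $f\in C^\infty(\mathbf B)$.

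(b) If $e_d(f)=O(\exp(-d^{\gamma}))$ for some $\gamma>0$, then $\hat e_d(f)=O(\exp(-d^{\gamma'}))$, where $\gamma'>0$ depends only on $\gamma$ and $n$. This is the case, with $\gamma=1/2$, when $f$ is real analytic near $\mathbf B$.

*Proof:* Scale $f$ so that $|f|\le1$, and let $c$ be the constant of Theorem 2. Apply that theorem with $m=\lfloor d^{1/(c+3)}\rfloor$, $\varepsilon=2^{-m}$ and $\eta=e_m(f)+\varepsilon$. For large $d$ it gives
$$\hat e_d(f)\le2e_m(f)+3\cdot2^{-m}.$$
The two special cases follow from the theorems of Jackson and Bernstein on polynomial approximation. ∎

### E. One formula for all polynomials of a given degree

Lasserre and Thanh [4] suggest precomputing $\alpha$BB coefficients for frequently occurring terms. Rational underestimators can be precomputed for all polynomials of a given degree at once. Let $s=\binom{n+m}{n}$, and let $f_a$ be the polynomial of degree at most $m$ with coefficient vector $a\in\mathbb R^s$.

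*Theorem 4:* For all $n$ and $m$ there is a constant $C$ with the following property. For every $\varepsilon\in(0,1/2]$ there is a rational function $h(a,x)$, without real poles and of degree at most $C\log^2(1/\varepsilon)$, such that for every $a\in[-1,1]^s$ the function $h(a,\cdot)$ is convex on $\mathbb R^n$ and
$$\hat f_a-\varepsilon\le h(a,\cdot)\le\hat f_a\quad\text{on }\mathbf B.$$

*Proof:* Let $F(a,x)$ be the right side of (17) for $f_a$, with $K=ms$ and $x\in\mathbb R^n$. It is convex in $x$ and $\sqrt s$-Lipschitz in $a$. The function
$$H(a,x)=\max_{b\in[-1,1]^s}\big\{F(b,x)+2^L(2a'b-\|b\|^2)\big\}$$
is jointly convex. It has format $(m_0,m_0L)$, where $m_0$ depends only on $n$ and $m$. For $a\in[-1,1]^s$,
$$H(a,x)-2^L\|a\|^2=\max_{b\in[-1,1]^s}\big\{F(b,x)-2^L\|a-b\|^2\big\}$$
lies between $F(a,x)$ and $F(a,x)+s2^{-L}$. Let $h_0$ be given by Theorem 1 in dimension $s+n$. Then
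$$h=h_0-2^L\|a\|^2-(s+1)2^{-L}$$
has the required properties when $L=\lceil\log((s+2)/\varepsilon)\rceil$. ∎

## IV. Comparing rational and polynomial underestimators

### A. The limit of polynomial underestimators

Every convex underestimator satisfies $\|f-h\|_1=\|f-\hat f\|_1+\|\hat f-h\|_1$. So the criterion of [4] amounts to minimizing $\|\hat f-h\|_1$. Measuring the gap in this weaker norm does not help polynomials.

*Lemma 5:* Let $n\ge2$ and $f=x_1x_2$. There is $b>0$, depending only on $n$, such that every convex polynomial underestimator $h$ of degree at most $d$, $d\ge1$, satisfies $\|\hat f-h\|_1\ge b/d$.

*Proof:* Here $\hat f=(x_1+x_2-1)_+$. The function $\hat f-h$ is nonnegative, and it is concave on each of the two halves into which $x_1+x_2=1$ cuts $\mathbf B$. A nonnegative concave function on a convex body in $\mathbb R^n$ has mean at least $1/(n+1)$ times its maximum. Hence
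$$\max_{\mathbf B}(\hat f-h)\le(2n+2)\|\hat f-h\|_1.$$
On a segment where $x_1=x_2=(1+s)/2$ and the other coordinates are fixed, we have $2\hat f-s=|s|$. By Bernstein's theorem [18], polynomials of degree $d$ approximate $|s|$ on $[-1,1]$ with error at least a constant times $1/d$. ∎

### B. The limit of rational underestimators

The next result shows that the bound of Theorem 3 has the right form in both parameters. Its proof applies Newman's integral argument [7] at many points simultaneously.

*Theorem 5:* For all $n\ge1$ and $m\ge4$ there is a polynomial $f$ of degree at most $m$, with $|f|\le1$ on $\mathbf B$, that has the following property. For all sufficiently small $\varepsilon$, every $h\in\mathcal R_d$ with $\hat f-\varepsilon\le h\le\hat f$ on $\mathbf B$ satisfies
$$d\ge\frac m{500}\ln^2(1/\varepsilon).$$

*Proof:* Let $\mu=\lfloor m/2\rfloor$, let $T_\mu$ be the Chebyshev polynomial, and put
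$$g(s)=s^2+2T_\mu(s)^2,\qquad f(x)=g(2x_1-1)/3.$$
Let $\hat g$ be the envelope of $g$ on $[-1,1]$, and let $\xi_1<\dots<\xi_\mu$ be the zeros of $T_\mu$. The polynomial
$$\frac{g(s)-g(y)-g'(y)(s-y)}{(s-y)^2}$$
is at least 1 when $y=\xi_i$. It is therefore positive for $s\in[-1,1]$ and $y$ near $\xi_i$, so $\hat g=g$ near each $\xi_i$. Between consecutive zeros, $g$ reaches the value 2 while $\hat g<1$.

The set $\{\hat g<g\}$ is a finite union of intervals, on each of which $\hat g$ is affine. So each $(\xi_i,\xi_{i+1})$ contains a point $s_i$ such that, for some $b>0$ and all small $t>0$,
$$(g-\hat g)(s_i-t)=0,\qquad(g-\hat g)(s_i+t)\ge bt^{\kappa_i}.$$
Here $\kappa_i$ is the order of vanishing of $g-\hat g$ to the right of $s_i$. Since $g''$ has degree $2\mu-2$ and vanishes to order at least $\kappa_i-2$ at $s_i$, we have $\sum_i\kappa_i\le4(\mu-1)$. Hence
$$\sum_i1/\kappa_i\ge(\mu-1)/4\ge m/20.$$

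Put $\varphi(s)=g(s)-3h((1+s)/2,0,\dots,0)$. Then $g-\hat g\le\varphi\le g-\hat g+3\varepsilon$. For a small fixed $r>0$ and $\varepsilon\to0$, this gives
$$\sum_i\int_{\varepsilon^{1/\kappa_i}}^r\ln\Big|\frac{\varphi(s_i+t)}{\varphi(s_i-t)}\Big|\frac{dt}t\ \ge\ \sum_i\int_{\varepsilon^{1/\kappa_i}}^r\ln\frac{bt^{\kappa_i}}{3\varepsilon}\,\frac{dt}t\ \ge\ (1-o(1))\frac m{40}\ln^2(1/\varepsilon).\tag{18}$$

The function $\varphi$ has at most $2d+m$ complex zeros and poles. One of them, at distance $\rho>0$ from $s_i$, contributes to the $i$th integral on the left at most
$$\int_0^{r/\rho}\ln\Big|\frac{1+t}{1-t}\Big|\frac{dt}t\le\frac{\pi^2}2,$$
and it contributes nothing if $\rho=0$. For all but at most one index $i$, the distance $\rho$ is at least half the smallest gap between the $s_i$, and then the contribution is $O(r)$. So if $r$ is small enough in terms of $m$, each zero or pole contributes at most 5 in total. The left side of (18) is then at most $5(2d+m)$, and the claim follows. ∎

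## V. Conclusion

In fixed dimension, and for $m\ge4$ and small $\varepsilon$, the worst-case degree of a convex rational underestimator within $\varepsilon$ of the convex envelope is $m^{\Theta(1)}\log^2(1/\varepsilon)$. Polynomial underestimators can require degree of order $1/\varepsilon$ as soon as $n\ge2$.

The exponent $c$ comes from repeated quantifier elimination. We have not estimated it, and we do not claim that the construction is practical as it stands. Once a denominator $q$ is fixed, however, both $fq-p$ and $q^3\nabla^2(p/q)$ are affine in the numerator $p$. The semidefinite programs of [4] can therefore be written for $p/q$. Two questions are left open: how to choose good denominators cheaply, and what degree the corresponding positivity certificates require.
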